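# Learning Exponent Profiles: Classifying Nonincreasing Minimax Exponents for Flow Matching in Sublogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The reducible part of the flow-matching loss can decay at a different rate $N^{-\alpha(t)}$ at each interpolation time. Mei et al. prove a parametric benchmark for separated Gaussian mixtures and suggest that the exponent drops to a nonparametric value in a narrow window where the modes merge. We determine which declines are possible for minimax exponents. Let $s(t)$ be the effective noise variance of the linear path. In dimension $o(\log N)$, a positive, finite, nonincreasing function $\alpha$ is the exponent profile of some class of distributions if and only if $\sqrt{s\alpha}$ is concave in $s$. Necessity requires no smoothness, tail or separation assumption, and every such function is realized by a fixed class of finite Gaussian mixtures on the line. In this regime, a monotone passage from exponent $1$ to a plateau at $\beta\in(0,1)$ requires $s$ to grow by a factor of at least $(1+\sqrt{1-\beta})/(1-\sqrt{1-\beta})$, whatever the number of modes. This factor is attained. Downward jumps remain impossible in dimension $O(\log N)$. When the dimension grows faster than $\log N$, classes depending on $N$ realize every nonnegative nonincreasing profile at its continuity points.

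## 1 Introduction

Mei et al. [1] split the flow-matching loss at time $t$ into a Bayes floor, which they call the velocity ambiguity profile, and an excess risk $R(t;N)$ that more data can reduce. They prove a nonparametric rate for a local regression benchmark and an $N^{-1}$ rate for a label-oracle benchmark on separated Gaussian mixtures. Their Appendices B and C join these results in a conjectural picture. The exponent of $R(t;N)$ equals $1$ while the modes are separated and takes a smaller value once they merge. With $K$ modes, the transition has heuristic width $O(1/\sqrt{\log K})$.

We ask how much of this picture can be intrinsic to the estimation problem: *in which ways can the optimal learning exponent decline along the path?* The regression problems at different times all come from one data distribution, so their difficulties are linked. We find the exact constraint in low dimension, and the dimension at which jumps become possible.

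**Learning exponents as a function of noise.** Let $R^*(t;N)$ be the minimax excess risk over a class of distributions, and let $\alpha(t)$ be its decay exponent in $N$. If the data have a Gaussian component of variance $\sigma^2\ge0$, the natural time variable is

$$s(t)=\sigma^2+\frac{t^2}{(1-t)^2}.\tag{1}$$

The case $\sigma=0$ places no restriction on the data.

**Main results.** In dimension $o(\log N)$, the positive, finite, nonincreasing exponent profiles are exactly those for which

$$\sqrt{s\,\alpha}\quad\text{is a concave function of }s.\tag{2}$$

A parametric regime can therefore be followed by a nonparametric plateau, but the transition has a minimum width that does not shrink with $K$. For example, take $\sigma=0$ and a nonincreasing profile with $\alpha(1/2)=1$. A plateau at exponent $1/2$ cannot begin before $t=1/\sqrt2$, and it can begin exactly there.

**Contributions.**

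1. **Comparison of two times.** For every class, the minimax risk at one interior time bounds the risk at any other, with constants at most exponential in the dimension. Toward the noise endpoint, the power in this bound is optimal (Theorem 5).
2. **Classification.** In dimension $o(\log N)$, the running minimum of every finite profile satisfies (2). Every positive nonincreasing solution of (2) occurs for a fixed class on the line (Theorem 6). This gives the exact minimum transition width (Corollary 7).
3. **A dimension threshold for jumps.** The exponent cannot jump downward in dimension $O(\log N)$. It can when the ratio of the dimension to $\log N$ tends to infinity (Theorem 8).

## 2 Preliminaries

### 2.1 Flow Matching

Fix $\sigma\ge0$. A data point is $a=X+\sigma\zeta\in\mathbb R^d$, where $X$ has an arbitrary *mixing law* $Q$ and $\zeta$ is an independent standard Gaussian vector. A finitely supported $Q$ gives a finite Gaussian mixture, whose components are point masses if $\sigma=0$.

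For independent $\varepsilon\sim\mathcal N(0,I_d)$ and $t\in(0,1)$, the path and regression target are

$$x_t=(1-t)a+t\varepsilon,\qquad u_t=\varepsilon-a=\frac{\varepsilon-x_t}{1-t}.$$

The Bayes velocity is $v^*(x,t)=(\mathbb E[\varepsilon\mid x_t=x]-x)/(1-t)$. The excess risk of a field $v$ is $\mathbb E|v(x_t,t)-v^*(x_t,t)|^2$. Both are defined without moment assumptions on $Q$.

### 2.2 Noise Prediction

Let $B$ be a standard Brownian motion independent of $X$, and let $\phi_s$ be the density of $B_s$. Put

$$Y_s=X+B_s,\qquad G_s=B_s/\sqrt s,\qquad b_{Q,s}(y)=\mathbb E[G_s\mid Y_s=y].$$

The loss of a noise predictor $b$ is

$$\ell_s(b,Q)=\mathbb E|b(Y_s)-b_{Q,s}(Y_s)|^2.$$

For $s=s(t)$ we can write $x_t/(1-t)=X+\sqrt s\,G$, where $G$ is standard Gaussian and $\mathbb E[\varepsilon\mid X,G]=tG/((1-t)\sqrt s)$. Velocity fields thus correspond affinely to noise predictors, and

$$\text{excess velocity risk}=\frac{t^2}{(1-t)^4s}\,\ell_s(b,Q).\tag{3}$$

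The effective separation of [1] is $\Delta_{\min}/\sqrt{s(t)}$ in this notation.

## 3 Learning Exponent Profile

### 3.1 Definition and Interpretation

A *model* is a sequence of nonempty classes $\mathcal Q_N$ of mixing laws on $\mathbb R^{d_N}$. A *fixed class* is a constant sequence. An estimator observes $N$ independent data points, which carry the same information as $N$ supervised tuples $(x_t,u_t,t)$. Write

$$\rho_N(s)=\inf_{\hat b}\sup_{Q\in\mathcal Q_N}\mathbb E\,\ell_s(\hat b,Q).$$

The minimax excess velocity risk $R^*(t;N)$ is $\rho_N(s(t))$ times the factor in (3).

**Definition 1 (Learning exponent profile).** The profile of a model is

$$\alpha(t)=\liminf_{N\to\infty}\frac{-\log R^*(t;N)}{\log N}.$$

We regard $\alpha$ as a function of either $t$ or $s$, as indicated by its argument. The zero predictor gives $\rho_N\le d_N$, so $\alpha\in[0,\infty]$ when $d_N=O(\log N)$.

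### 3.2 Label Cost and Minimax Risk

**Definition 2 (Label cost).** A *labelled pair* $(W,X)$ consists of a finite-valued label $W$ and a vector $X\in\mathbb R^d$, jointly independent of $B$. Its label cost is

$$J(s)=\mathbb E\bigl|\mathbb E[G_s\mid Y_s,W]-\mathbb E[G_s\mid Y_s]\bigr|^2\le d.$$

When $W$ is the component of a Gaussian mixture, this is the between-component ambiguity of [1], up to the factor in (3). We will instead let $W$ index the unknown distribution. If $\Pr(W=j)=\lambda_j$ and $X\sim Q_j$ given $W=j$, orthogonality gives, for every field $b$,

$$\sum_j\lambda_j\ell_s(b,Q_j)=J(s)+\ell_s\Bigl(b,\sum_j\lambda_jQ_j\Bigr).\tag{4}$$

**Proposition 3 (Conversion).** Fix $d$, noise levels $s_*,s_1,\dots,s_k>0$ and constants $c_0,\dots,c_k\ge0$. Suppose that every labelled pair in $\mathbb R^d$ satisfies

$$J(s_*)\le c_0+\sum_{i=1}^kc_iJ(s_i).$$

Then for every $\xi>0$ there is a measurable rule that turns fields $b_1,\dots,b_k$ into a field $b$ with

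$$\ell_{s_*}(b,Q)\le c_0+\xi+2\sum_{i=1}^kc_i\ell_{s_i}(b_i,Q)\qquad\text{for all }Q.$$

In particular, $\rho_N(s_*)\le c_0+2\sum_{i=1}^kc_i\rho_N(s_i)$ whenever $d_N=d$.

The rule uses neither the data nor the class. The proof is in Appendix A.1.

### 3.3 Analytic Example: Two Unequal Modes

Consider two atoms at distance $\Delta\ge0$ with weight ratio $e^{-\eta}$, where $\eta\ge0$. Their overlap after smoothing is governed by

$$H_{\Delta,\eta}(s)=\min_{y\in\mathbb R}\max\Bigl\{\frac{y^2}{2s},\ \eta+\frac{(\Delta-y)^2}{2s}\Bigr\}
=\begin{cases}\dfrac1{2s}\Bigl(\dfrac\Delta2+\dfrac{\eta s}\Delta\Bigr)^2,&2\eta s<\Delta^2,\\[2mm]\eta,&2\eta s\ge\Delta^2.\end{cases}\tag{5}$$

**Proposition 4 (Two-mode exponent).** The function $H=H_{\Delta,\eta}$ is nonincreasing, and $sH(s)$ is nondecreasing. For every $w\ge0$, the function $\sqrt{s(w+H(s))}$ is concave on $(0,\infty)$. For an absolute constant $c>0$,

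$$\frac{c\,e^{-H(s)}}{1+\Delta/\sqrt s}\le\int_{\mathbb R}\min\{\phi_s(y),e^{-\eta}\phi_s(y-\Delta)\}\,dy\le e^{-H(s)}.\tag{6}$$

The proof is in Appendix A.2. This example turns out to be universal: in dimension $o(\log N)$, every positive, finite, nonincreasing exponent profile is an infimum of functions of the form (5).

## 4 Main Theoretical Results

### 4.1 Comparison of Two Times

**Theorem 5 (Two-time bounds).** Let $0<t<t'<1$ and $r=s(t)/s(t')$. The following hold for every model and every $N$, with $d=d_N$ and $C=C(t,t',\sigma,\theta)$.

(a) **Toward the noise.** For $0<\theta<r$,

$$R^*(t';N)\le C\,d\,\exp\Bigl(\frac{(1-r)d}{r-\theta}\Bigr)R^*(t;N)^\theta.$$

No bound $R^*(t';N)=O(R^*(t;N)^\theta)$ with $\theta>r$ holds for all fixed classes on the line.

(b) **Toward the data.** For $0<\theta<r/2$,

$$R^*(t;N)\le C^d\,R^*(t';N)^\theta.$$

Read as lower bounds, these inequalities say that reducible error cannot be confined to part of the path. In fixed dimension, the minimax risk tends to zero at every interior time or at none. It also decays at least polynomially at every interior time or at none. The proof is in Appendix B.

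### 4.2 Classification of Nonincreasing Profiles

**Theorem 6 (Classification).**

(a) **Necessity.** Consider a model with $d_N=o(\log N)$ and a time $t_0$ with $\alpha(t_0)<\infty$. Let $\bar\alpha(t)=\inf_{t_0\le t'\le t}\alpha(t')$. Then $\sqrt{s\bar\alpha(s)}$ is concave on $[s(t_0),\infty)$.

(b) **Realization.** Let $\alpha:(0,1)\to(0,\infty)$ be nonincreasing, with $\sqrt{s\alpha(s)}$ concave on $(\sigma^2,\infty)$. There is a fixed countable class of finite Gaussian mixtures on $\mathbb R$, with component variance $\sigma^2$, such that

$$R^*(t;N)=N^{-\alpha(t)+o(1)}\qquad\text{for every }t\in(0,1).$$

The rate is unchanged if the component of each training point is revealed.

Consequently, in dimension $o(\log N)$, a positive, finite, nonincreasing function is an exponent profile if and only if it satisfies (2).

Part (a) is proved in Appendix C and part (b) in Appendix D. The argument for (a) uses only the outputs of estimators, through Proposition 3. It therefore also applies when the training set carries additional information, such as labels.

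**Corollary 7 (Minimum transition width).** Let $d_N=o(\log N)$, $0<\beta<1$ and $0<t_1<t_2<t_3<1$. Suppose that $\alpha(t_1)=1$, that $\alpha\ge\beta$ on $[t_1,t_2]$, and that $\alpha=\beta$ on $[t_2,t_3]$. Then

$$\frac{s(t_2)}{s(t_1)}\ge\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}}.\tag{7}$$

For every $t_1$ and $\beta$, equality is attained by a fixed class of finite Gaussian mixtures on the line. Its profile is nonincreasing, equals $1$ on $(0,t_1]$, and equals $\beta$ on $[t_2,1)$.

For $\beta=1/2$, Theorem 5 alone requires a ratio of $2$, while the exact requirement is $3+2\sqrt2$. As $\beta\uparrow1$, the minimum width in $\log s$ is asymptotic to $2\sqrt{1-\beta}$.

### 4.3 The Dimension Threshold for Jumps

**Theorem 8 (Dimension threshold).**

(a) Suppose that $D=\limsup_N d_N/\log N<\infty$. If $t<t'$, $r=s(t)/s(t')$ and $\alpha(t)<\infty$, then

$$\alpha(t')\ge r\alpha(t)-2\sqrt{(1-r)D\,\alpha(t)}.$$

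If $\alpha(t)=\infty$, then $\alpha(t')=\infty$. In particular, every finite nonincreasing profile is continuous.

(b) Suppose that $d_N/\log N\to\infty$, and let $\alpha:(0,1)\to[0,\infty)$ be any nonincreasing function. There is a model of finite Gaussian mixtures in $\mathbb R^{d_N}$ with $R^*(t;N)=N^{-\alpha(t)+o(1)}$ at every continuity point of $\alpha$.

Thus a minimax exponent can switch abruptly from $1$ to $\beta<1$ at a merge time, but only if $d_N/\log N$ is unbounded. The two parts are proved in Appendices B.2 and D.3.

## 5 Related Work

**Rates for specific classes.** Dou et al. [2] obtain sharp score rates across noise levels for Hölder densities on an interval. Liu [3] obtains sharp rates at fixed noise under tail constraints. Jiang and Zhang [4] and Chen and Wu [5] bound score error by Hellinger distance, and Lemma 10 below is a bound of the same kind for label posteriors. These works treat a given class or a single noise level. The time-dependent exponent and the merge-time picture studied here come from [1]. We know of no earlier classification of such profiles.

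**Sensitivity across noise levels.** Koehler et al. [6] relate the inefficiency of score matching to poor isoperimetry. Dennehy et al. [7] show that mixture weights that barely affect the score at low noise become visible at higher noise. That mechanism underlies our one-dimensional examples, and Theorems 5 and 6 limit how quickly it can act for any class. Placing independent copies of a hard instance at separated sites is a standard device, used for example in [3].

**Critical windows and analytic tools.** Narrow transitions in high-dimensional diffusion models are studied in [8, 9]. The transition of a random codebook follows from random coding and soft covering [10], and has been applied to diffusion sampling in [11, 12]. We use it in Theorem 8(b). The Hölder change of measure in Lemma 11 is in the spirit of Wang's Harnack inequality [13]. Inequality (11) is a form of the classical Hölder stability of the backward heat equation; see [14].

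## 6 Conclusion

In dimension $o(\log N)$, one concavity condition describes all positive, finite, nonincreasing minimax exponent profiles. Mixtures with many modes can pass from a parametric to a nonparametric regime, and (7) is the exact limit on how quickly they can reach a plateau. An abrupt passage requires more than logarithmic dimension.

**Limitations.** The theorems concern minimax exponents at fixed interior times. They do not refute the conjecture of [1] about neural estimators, which may be suboptimal at some times. The rule in Proposition 3 is not claimed to be efficient, and our examples have unbounded numbers of components and unbounded diameters. We do not classify nonmonotone profiles or profiles in dimension $\Theta(\log N)$. We also do not claim that the power $r/2$ in Theorem 5(b) is optimal.

# Appendix

**Appendix Roadmap.**

- **Basic facts.** Appendix A proves Propositions 3 and 4.
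- **Two-time bounds.** Appendix B proves Theorems 5 and 8(a).
- **Concavity.** Appendix C proves Theorem 6(a) and Corollary 7.
- **Constructions.** Appendix D proves Theorems 6(b) and 8(b). It does not rely on Appendices B and C.

## A Basic Facts

### A.1 Proof of Proposition 3

**Step 1: Clipping.** Let $\xi_M=\mathbb E(|G_s|-M)_+^2$, which does not depend on $s$ and tends to zero as $M\to\infty$. Write $b^M$ for the pointwise projection of $b$ onto the ball of radius $M$. Jensen's inequality gives $\ell_s(b_{Q,s}^M,Q)\le\xi_M$. Since projection is a contraction,

$$\ell_s(b^M,Q)\le2\ell_s(b,Q)+2\xi_M.\tag{8}$$

Let $\mathcal K_M$ be the set of fields bounded by $M$, with the weak-* topology of $L^\infty$. It is convex, compact and metrizable. Each $\ell_s(\cdot,Q)$ is convex and lower semicontinuous on it.

**Step 2: Continuity in $Q$.** For $b\in\mathcal K_M$, the function

$$x\mapsto\int|b(y)-(y-x)/\sqrt s|^2\phi_s(y-x)\,dy$$

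is bounded and Lipschitz, with constants depending only on $M,s,d$. Hence the maps $Q\mapsto\mathbb E|b(Y_s)-G_s|^2$ are equicontinuous for weak convergence, and their infimum over $\mathcal K_M$ is continuous. This infimum is within $\xi_M$ of the Bayes error $\mathbb E|b_{Q,s}(Y_s)-G_s|^2$, uniformly in $Q$. The Bayes error is therefore continuous. By subtraction, $\ell_s(b,\cdot)$ is continuous for every bounded $b$.

**Step 3: A field that works for all laws.** Fix a weakly dense sequence of laws $Q_j$, and put

$$z_j=c_0+\xi_M+\sum_{i=1}^kc_i\ell_{s_i}(b_i^M,Q_j).$$

A prior $\lambda$ on $\{1,\dots,n\}$ defines a labelled pair, with label cost $J_\lambda$. By (4), Step 1 and the hypothesis,

$$\min_{b\in\mathcal K_M}\sum_j\lambda_j\ell_{s_*}(b,Q_j)\le J_\lambda(s_*)+\xi_M\le c_0+\xi_M+\sum_{i=1}^kc_iJ_\lambda(s_i)\le\sum_j\lambda_jz_j.$$

Sion's theorem [15] allows the minimum and maximum to be exchanged for a function on compact convex sets that is convex and lower semicontinuous in $b$ and affine and continuous in $\lambda$. So some $b\in\mathcal K_M$ satisfies $\ell_{s_*}(b,Q_j)\le z_j$ for all $j\le n$. By compactness, some $b$ does so for all $j$. Step 2 extends the inequality to every $Q$, and (8) gives the stated bound once $M$ is large.

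**Step 4: Measurability.** The set

$$\{(z,b)\in\mathbb R^{\mathbb N}\times\mathcal K_M:\ \ell_{s_*}(b,Q_j)\le z_j\text{ for all }j\}$$

is closed and has compact sections. A Borel subset of a product of Polish spaces with compact sections has a Borel selector on its projection [16, Theorem 18.18]. If the input fields are estimators, then $z$ is a measurable function of the data, and so is the selected $b$. Limits of averages over dyadic cubes give a version that is jointly measurable in the data and $y$. Taking expectations and letting $\xi\downarrow0$ proves the bound on $\rho_N$. ∎

### A.2 Proof of Proposition 4

The case $\Delta=0$ is immediate. Otherwise the two parabolas in (5) cross at $y_*=\Delta/2+\eta s/\Delta$. The minimum is attained at $\min\{y_*,\Delta\}$, which gives the formula. Both monotonicity claims follow from the variational expression.

The function $H$ is positive and $C^1$, since the derivative of the first branch vanishes when $2\eta s=\Delta^2$. On that branch,

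$$s(w+H(s))=c_0+c_1s+c_2s^2,\qquad c_0=\frac{\Delta^2}8,\quad c_1=w+\frac\eta2,\quad c_2=\frac{\eta^2}{2\Delta^2}.$$

The second derivative of the square root has the sign of $4c_0c_2-c_1^2=\eta^2/4-c_1^2\le0$. On the second branch, the square root is a multiple of $\sqrt s$. This proves concavity.

With $\Phi$ the standard normal distribution function, the integral in (6) equals

$$\Phi(-y_*/\sqrt s)+e^{-\eta}\Phi((y_*-\Delta)/\sqrt s).$$

If $y_*\ge\Delta$, the integral lies between $e^{-\eta}/2$ and $e^{-\eta}$. If $y_*<\Delta$, apply the bounds $ce^{-x^2/2}/(1+x)\le\Phi(-x)\le e^{-x^2/2}/2$, valid for $x\ge0$. ∎

## B Proof of the Two-Time Bounds

### B.1 Square Roots of Label Posteriors

Fix a labelled pair and discard labels of probability zero. Define the nonnegative unit vector $\psi_s(y)$ by

$$\psi_{s,w}(y)=\Pr(W=w\mid Y_s=y)^{1/2}.$$

Tweedie's formula reads $b_{Q,s}=-\sqrt s\,\nabla\log(Q*\phi_s)$. It shows that the difference in Definition 2 equals $-\sqrt s\,\nabla\log\psi_{s,W}^2(Y_s)$. Hence

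$$J(s)=4s\,\mathbb E\sum_w|\nabla\psi_{s,w}(Y_s)|^2.\tag{9}$$

For any square-integrable $U\ge0$, we have $\mathbb EU\le\sqrt{\mathbb EU^2}$, and so

$$\mathbb E\bigl(U-\sqrt{\mathbb EU^2}\bigr)^2=2\mathbb EU^2-2\,\mathbb EU\sqrt{\mathbb EU^2}\le2\operatorname{Var}U.\tag{10}$$

We also use (10) conditionally. The first lemma says that a small label cost makes the posterior nearly a function of $X$.

**Lemma 9.** Define the unit vector $k_s(x)$ by $k_{s,w}(x)^2=\mathbb E\,\psi_{s,w}(x+B_s)^2$. Then

$$\mathbb E|\psi_s(Y_s)-k_s(X)|^2\le J(s)/2.$$

*Proof.* Condition on $X$. Apply (10) and then the Gaussian Poincaré inequality $\operatorname{Var}f(B_s)\le s\,\mathbb E|\nabla f(B_s)|^2$ to each coordinate. Sum and use (9). ∎

Conversely, the label cost is small at any higher noise level from which this posterior can be predicted.

**Lemma 10.** For $s<s'$, $0<\gamma<1$ and any measurable vector function $g$,

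$$J(s')\le\frac{C_\gamma\,d}{1-s/s'}\bigl(\mathbb E|\psi_s(Y_s)-g(Y_{s'})|^2\bigr)^\gamma.$$

*Proof.* Write $\psi=\psi_s(Y_s)$. It suffices to treat the best predictor $g=\mathbb E[\psi\mid Y_{s'}]$. Put

$$Z=\frac{Y_{s'}-Y_s}{\sqrt{s'-s}},\qquad\bar Z=Z-\mathbb E[Z\mid Y_{s'}],\qquad D_w=\mathbb E[\bar Z\mid Y_{s'},W=w].$$

Since $\mathbb E[Z\mid B_{s'},X,W]=\sqrt{1-s/s'}\,G_{s'}$, the quantity $I=\mathbb E|D_W|^2$ equals $(1-s/s')J(s')$.

Given $(Y_s,Y_{s'})$, the label has probabilities $\psi_w^2$. Therefore

$$I=\mathbb E\sum_w\psi_w^2|D_w|^2=\mathbb E\sum_w\psi_w^2\langle D_w,\bar Z\rangle.$$

Jensen's inequality gives $\mathbb E\sum_wg_w^2|D_w|^2\le I$. Also $\mathbb E\sum_wg_w^2\langle D_w,\bar Z\rangle=0$, because $\mathbb E[\bar Z\mid Y_{s'}]=0$. Subtracting this term and applying Cauchy–Schwarz gives

$$I=\mathbb E\sum_w(\psi_w-g_w)(\psi_w+g_w)\langle D_w,\bar Z\rangle\le\bigl(\mathbb E[|\psi-g|^2|\bar Z|^2]\bigr)^{1/2}(4I)^{1/2}.$$

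Thus $I\le4\,\mathbb E[|\psi-g|^2|\bar Z|^2]$. Now $|\psi-g|^2\le2$, and $|\bar Z|^2$ has $L^{1/(1-\gamma)}$ norm at most $C_\gamma d$. Hölder's inequality completes the proof. ∎

**Lemma 11.** For $s<s'$, $r=s/s'$ and $0<\gamma<r$,

$$\mathbb E|\psi_s(Y_s)-\psi_s(Y_{s'})|^2\le8\exp\Bigl(\frac{(1-r)d}{2(r-\gamma)}\Bigr)J(s)^\gamma.$$

Moreover, $\mathbb E|\psi_s(Y_s)-\psi_{s'}(Y_{s'})|^2$ is at most twice this bound.

*Proof.* Let $F(z)=|\psi_s(X+z)-k_s(X)|^2\le2$. By Lemma 9, $\|F(B_s)\|_{1/\gamma}\le2J(s)^\gamma$. The likelihood ratio $\Lambda=(\phi_{s'}/\phi_s)(B_s)=r^{d/2}e^{(1-r)|G_s|^2/2}$ satisfies

$$\|\Lambda\|_{1/(1-\gamma)}=r^{d/2}\Bigl(1+\frac{1-r}{r-\gamma}\Bigr)^{(1-\gamma)d/2}\le\exp\Bigl(\frac{(1-r)d}{2(r-\gamma)}\Bigr).$$

The first expectation in the lemma is at most $2\mathbb EF(B_s)+2\mathbb EF(B_{s'})$, and $\mathbb EF(B_{s'})=\mathbb E[F(B_s)\Lambda]$. Hölder's inequality gives the first claim.

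For the second, note that $\psi_{s',w}(Y_{s'})^2=\mathbb E[\psi_{s,w}(Y_s)^2\mid Y_{s'}]$. By (10), the predictor $\psi_{s'}(Y_{s'})$ of $\psi_s(Y_s)$ has at most twice the mean squared error of any function of $Y_{s'}$. ∎

### B.2 Proofs of Theorems 5(a) and 8(a)

Let $s=s(t)$ and $s'=s(t')$. Apply Lemma 11 with $\gamma=(r+\theta)/2$, and then Lemma 10 with power $\theta/\gamma$. Every labelled pair satisfies

$$J(s')\le C_*J(s)^\theta,\qquad C_*=C(r,\theta)\,d\,e^{(1-r)d/(r-\theta)}.$$

For $z>0$ we have $J^\theta\le z^\theta(1+J/z)$. Proposition 3 therefore gives $\rho_N(s')\le C_*z^\theta(1+2\rho_N(s)/z)$. Letting $z\downarrow\rho_N(s)$ yields $\rho_N(s')\le3C_*\rho_N(s)^\theta$. By (3), this is the bound in Theorem 5(a).

For optimality, apply Theorem 6(b) to the profile $x\mapsto\min\{1,s/x\}$, where $x$ denotes the noise level. It satisfies (2), because $\min\{\sqrt x,\sqrt s\}$ is concave. The resulting class has exponent $1$ at $s$ and exponent $r$ at $s'$.

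Under the hypothesis of Theorem 8(a), taking logarithms with $\theta=r-x$ gives

$$\alpha(t')\ge(r-x)\alpha(t)-(1-r)D/x\qquad(0<x<r).$$

This settles the case $\alpha(t)=\infty$, and the case $D=0$ on letting $x\downarrow0$. The case $\alpha(t)=0$ is trivial. Otherwise take $x=\sqrt{(1-r)D/\alpha(t)}$. If this value is at least $r$, the claimed lower bound is negative and there is nothing to prove. Letting $r\uparrow1$ gives left and right continuity of a finite nonincreasing profile. ∎

### B.3 Proof of Theorem 5(b)

**Step 1: Backward stability.** For a finite signed measure $\nu$, noise levels $s_0<s'$ and $0<\gamma<s_0/s'$, we claim that

$$\|\nu*\phi_{s_0}\|_1\le C^d\|\nu*\phi_{s'}\|_1^\gamma\|\nu\|^{1-\gamma},\tag{11}$$

where $\|\nu\|$ is the total variation norm and $C=C(s_0/s',\gamma)$.

The function $f=\nu*\phi_{s'}$ is entire, and $\|f(\cdot+iv)\|_1\le\|\nu\|e^{|v|^2/(2s')}$. Apply the three-lines theorem to the $L^1$-valued function $z\mapsto f(\cdot+zv/(1-\gamma))$ on $0\le\operatorname{Im}z\le1$. At $z=i(1-\gamma)$ it gives

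$$\|f(\cdot+iv)\|_1\le\|f\|_1^\gamma\|\nu\|^{1-\gamma}e^{|v|^2/(2s'(1-\gamma))}.$$

We have $\nu*\phi_{s_0}=\mathbb Ef(\cdot+i\sqrt{s'-s_0}\,G)$ for standard Gaussian $G$. Averaging the last display proves (11). The Gaussian integral is finite because $1-s_0/s'<1-\gamma$.

**Step 2: A surrogate label.** Let $s=s(t)$, $s'=s(t')$ and $J=J(s')$. Choose $s_0<s$ and $\gamma$ with $2\theta<\gamma<s_0/s'$. Put $k=k_{s'}$, and draw a label $\tilde W$ with probabilities $k_w(X)^2$ given $X$. Let $\tilde\psi$ denote its posterior square roots.

For $z\le s'$, the observation $Y_z$ predicts $k(X)$ at least as well as $Y_{s'}$ does. So (10) and Lemma 9 give

$$\mathbb E|k(X)-\tilde\psi_z(Y_z)|^2\le J\qquad(0<z\le s').\tag{12}$$

Together with Lemma 9, this implies $\mathbb E|\psi_{s'}(Y_{s'})-\tilde\psi_{s'}(Y_{s'})|^2\le3J$.

**Step 3: Comparison at lower noise.** Let $\nu_w=\Pr(X\in\cdot,W=w)-\Pr(X\in\cdot,\tilde W=w)$. Then $\sum_w\|\nu_w\|\le2$, and Cauchy–Schwarz gives $\sum_w\|\nu_w*\phi_{s'}\|_1\le2\sqrt{3J}$. By (11) and Hölder's inequality in $w$,

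$$\mathbb E|\psi_{s_0}(Y_{s_0})-\tilde\psi_{s_0}(Y_{s_0})|^2\le\sum_w\|\nu_w*\phi_{s_0}\|_1\le C^dJ^{\gamma/2}.$$

Using (12) at $s_0$ and $s$, and enlarging $C$ as needed, we obtain

$$\mathbb E|\psi_{s_0}(Y_{s_0})-\tilde\psi_s(Y_s)|^2\le\min\{2,\ C^dJ^{\gamma/2}+6J\}\le C^dJ^{\gamma/2}.$$

Lemma 10 with power $2\theta/\gamma$ gives $J(s)\le C^dJ(s')^\theta$. Proposition 3 transfers this to minimax risks as in Appendix B.2. ∎

## C Proof of the Concavity Constraint

Assume $d=d_N=o(\log N)$. Fix $s_0<s_1<s_2$ with $s_1=(1-\lambda)s_0+\lambda s_2$. For finite $A_0\ge A_2\ge0$, put

$$\Gamma(A_0,A_2)=\frac{\bigl((1-\lambda)\sqrt{s_0A_0}+\lambda\sqrt{s_2A_2}\bigr)^2}{s_1}.$$

Concavity of the square root gives $\Gamma(A_0,A_2)\le A_0$. In this appendix, $o(1)$ terms depend only on the sequence $d_N$ and on the fixed noise levels and exponents. They are uniform over distributions, labels, and the function $k$ and number $T$ below.

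### C.1 Three Noise Levels for a Bounded Function

**Lemma 12.** Let $X\sim Q$, and let $k$ be a measurable map from $\mathbb R^d$ into the unit ball of a Euclidean space. Set

$$V(s)=\mathbb E\bigl|k(X)-\mathbb E[k(X)\mid Y_s]\bigr|^2.$$

If $T\ge1$ and $V(s_i)\le TN^{-A_i}$ for $i=0,2$, then $V(s_1)\le TN^{-\Gamma(A_0,A_2)+o(1)}$.

*Proof.* We compare $V$ with an integral of two-mode overlaps against a measure that does not depend on $s$.

**Step 1: Local masses.** Let $L=\log N$ and $\varrho=M\sqrt L$. Choose the constant $M$ so that $\Pr(|B_{s_1}|>\varrho)\le N^{-A_0}$ for large $N$. Tile $\mathbb R^d$ by unit cubes, and let $h(x)$ be the $Q$-mass of the cube containing $x$. This is positive for $Q$-almost every $x$. Write $K_s(z)=e^{-|z|^2/(2s)}$.

The assumption $d=o(L)$ has the following consequences for $s\in\{s_0,s_1,s_2\}$.

- We have $\phi_s=N^{o(1)}K_s$.
- If $|z|\le2\varrho$ and $|z'-z|\le\sqrt d$, then $K_s(z')=N^{o(1)}K_s(z)$.
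- A ball of radius $3\varrho$ has volume at most $(18\pi e\varrho^2/d)^{d/2}=N^{o(1)}$.

For large $N$, every cube meeting a ball of radius $2\varrho$ lies in the concentric ball of radius $3\varrho$. Hence

$$\sup_x\int_{|x'-x|\le2\varrho}\frac{Q(dx')}{h(x')}\le N^{o(1)}.\tag{13}$$

Define

$$\mu(dx,dx')=|k(x)-k(x')|^2\,\mathbf 1\{|x-x'|\le2\varrho\}\,\frac{Q(dx)Q(dx')}{h(x)h(x')},$$

$$O_s(x,x')=\max_y\min\{h(x)K_s(y-x),\ h(x')K_s(y-x')\},\qquad U(s)=\int O_s\,d\mu.$$

The maximum is attained on the segment from $x$ to $x'$.

**Step 2: Upper bound on $V$.** Let $X'$ be a conditionally independent draw from the posterior of $X$ given $Y_{s_1}$. Then $V(s_1)=\frac12\mathbb E|k(X)-k(X')|^2$. With $p=Q*\phi_{s_1}$, the joint law of $(X,X',Y_{s_1})$ is

$$\frac{\phi_{s_1}(y-x)\phi_{s_1}(y-x')}{p(y)}\,Q(dx)Q(dx')\,dy.$$

The event that $X$ or $X'$ is farther than $\varrho$ from $Y_{s_1}$ contributes at most $4N^{-A_0}$. Off this event, restricting the integral that defines $p$ to a single cube gives

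$$p(y)\ge N^{-o(1)}\max\{h(x)K_{s_1}(y-x),\ h(x')K_{s_1}(y-x')\}.$$

The fraction in the joint law is then at most $N^{o(1)}O_{s_1}(x,x')/(h(x)h(x'))$. Integrating $y$ over a ball of radius $\varrho$ yields

$$V(s_1)\le N^{o(1)}U(s_1)+4N^{-A_0}.\tag{14}$$

**Step 3: Lower bound on $V$.** Let $s\in\{s_0,s_2\}$ and $g(y)=\mathbb E[k(X)\mid Y_s=y]$. For all $x,x',y$,

$$\begin{aligned}&|k(x)-k(x')|^2\min\{h(x)K_s(y-x),\,h(x')K_s(y-x')\}\\&\quad\le2h(x)K_s(y-x)|k(x)-g(y)|^2+2h(x')K_s(y-x')|k(x')-g(y)|^2.\end{aligned}$$

Suppose $|x-x'|\le2\varrho$ and integrate over $y$. On the left, a unit cube centred at the maximizer already contributes $N^{-o(1)}|k(x)-k(x')|^2O_s(x,x')$. Next integrate over these pairs against $Q(dx)Q(dx')/(h(x)h(x'))$, and use (13) on the right. This gives

$$U(s)\le N^{o(1)}V(s).\tag{15}$$

**Step 4: Aggregation over pairs.** Put $\bar h=\max\{h(x),h(x')\}$. By (5), $O_s=\bar h\,e^{-H(s)}$, where $H=H_{\Delta,\eta}$ has parameters $\Delta=|x-x'|$ and $\eta=|\log(h(x)/h(x'))|$.

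By (13), $\int\bar h\,d\mu\le\Xi$ for some $\Xi=N^{o(1)}$ with $\Xi\ge1$. The measure $\tilde\mu=\bar h\mu/(T\Xi)$ therefore has mass at most one. By (15),

$$\int e^{-H(s_i)}d\tilde\mu\le N^{-A_i+o(1)}\qquad(i=0,2).\tag{16}$$

Pairs with $H(s_1)>A_0L$ contribute at most $N^{-A_0}$ to the corresponding integral at $s_1$. By Proposition 4, the remaining pairs satisfy $H(s_2)\le H(s_0)\le(s_1/s_0)A_0L$. Divide them into $O(L^2)$ groups according to the integer parts of $H(s_0)$ and $H(s_2)$.

Consider a group of positive $\tilde\mu$-mass $e^{-w}$, so that $w\ge0$. By (16), each of its members satisfies

$$w+H(s_i)\ge(A_i-o(1))L\qquad(i=0,2).$$

The concavity of $\sqrt{s(w+H(s))}$ then gives $w+H(s_1)\ge(\Gamma(A_0,A_2)-o(1))L$. So the group contributes at most $N^{-\Gamma(A_0,A_2)+o(1)}$ to $\int e^{-H(s_1)}d\tilde\mu$. Sum over the groups and apply (14), recalling that $\Gamma(A_0,A_2)\le A_0$. ∎

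### C.2 Proof of Theorem 6(a)

**Step 1: An inequality for label costs.** Fix $0<\gamma<1$ and a finite grid $s_0=z_0<z_1<\dots<z_n=s_2$ with $z_i/z_{i+1}>\gamma$. For an arbitrary labelled pair, set

$$T=1+N^{A_0}J(s_0)+N^{A_2}\sum_{i<n}J(z_i).$$

Define $V$ using the function $k=k_{s_0}$ of Lemma 9. That lemma gives $V(s_0)\le TN^{-A_0}$. Apply the second part of Lemma 11 to each step of the grid. By the triangle inequality and $T^\gamma\le T$,

$$V(s_2)\le\mathbb E|k(X)-\psi_{s_2}(Y_{s_2})|^2\le TN^{-\gamma A_2+o(1)}.$$

Lemma 12, with $TN^{o(1)}$ in place of $T$, gives $V(s_1)\le TN^{-\Gamma(A_0,\gamma A_2)+o(1)}$. By Lemma 9 again,

$$\mathbb E\bigl|\psi_{s_0}(Y_{s_0})-\mathbb E[k(X)\mid Y_{s_1}]\bigr|^2\le J(s_0)+2V(s_1).$$

Lemma 10 now shows that every labelled pair satisfies

$$J(s_1)\le N^{-\gamma\Gamma(A_0,\gamma A_2)+o(1)}\Bigl(1+N^{A_0}J(s_0)+N^{A_2}\sum_{i<n}J(z_i)\Bigr).\tag{17}$$

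**Step 2: Passage to exponents.** Suppose that $A_0\le\alpha(s_0)$ and $A_2\le\inf_{[s_0,s_2]}\alpha$. Proposition 3 transfers (17) to $\rho_N$, up to a factor of $2$. The bracket is then at most $N^{o(1)}$, so $\alpha(s_1)\ge\gamma\Gamma(A_0,\gamma A_2)$. Letting $\gamma\uparrow1$ gives

$$\alpha(s_1)\ge\Gamma(A_0,A_2).\tag{18}$$

**Step 3: The running minimum.** Let $s_0\ge s(t_0)$, and take $A_i=\bar\alpha(s_i)$ for $i=0,2$. Let $l$ be the affine function with $l(s_i)=\sqrt{s_iA_i}$ for $i=0,2$, and put $g(s)=l(s)^2/s$. Concavity amounts to $\bar\alpha(s_1)\ge g(s_1)$.

For $s(t_0)\le s\le s_0$, we have $\alpha(s)\ge A_0\ge g(s_1)$. For $s_0<s\le s_1$, inequality (18) applied at $s$ gives $\alpha(s)\ge g(s)$. We also have $\alpha(s)\ge A_2=g(s_2)$. The function $g$ is convex on $(0,\infty)$, so

$$\alpha(s)\ge\max\{g(s),g(s_2)\}\ge g(s_1).$$

Taking the infimum over $s\in[s(t_0),s_1]$ completes the proof. ∎

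### C.3 Proof of Corollary 7

Write $s_i=s(t_i)$ and apply Theorem 6(a) with $t_0=t_1$. The concave function $F=\sqrt{s\bar\alpha}$ equals $\sqrt{\beta s}$ on $[s_2,s_3]$. It therefore lies below its right tangent at $s_2$, which is

$$l(s)=\frac{\sqrt\beta\,(s+s_2)}{2\sqrt{s_2}}.$$

Since $F(s_1)=\sqrt{s_1}$, we obtain $4s_1s_2\le\beta(s_1+s_2)^2$. This is equivalent to $(s_2-s_1)/(s_2+s_1)\ge\sqrt{1-\beta}$, and hence to (7).

In the case of equality, let $F$ equal $\sqrt s$ up to $s_1$, then $l(s)$ up to $s_2$, and then $\sqrt{\beta s}$. This function is continuous and concave, and $F(s)^2/s$ is nonincreasing. Theorem 6(b) realizes it. ∎

## D Constructions

### D.1 Replicating Binary Choices

A *block* is a pair $(Q_+,Q_-)$ of finitely supported laws. Its label cost is computed with a uniform sign as the label. Write $f_\pm=Q_\pm*\phi_s$ and $b_\pm=b_{Q_\pm,s}$. Then

$$J(s)=\frac12\int\frac{f_+f_-}{f_++f_-}|b_+-b_-|^2,\qquad\frac12\min\{f_+,f_-\}\le\frac{f_+f_-}{f_++f_-}\le\min\{f_+,f_-\}.\tag{19}$$

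Take finitely many blocks $(Q_{j,+},Q_{j,-})$ with label costs $J_j$ and weights $w_j$ summing to one. Put $\bar J=\sum_jw_jJ_j$. Given $n$, choose centres $z_{ij}$ for $1\le i\le2n$. Let $\mathcal H$ be the class of mixing laws

$$Q_\omega=\sum_j\frac{w_j}{2n}\sum_{i=1}^{2n}Q_{j,\omega_{ij}}(\cdot-z_{ij}),\qquad\omega_{ij}\in\{+,-\}.$$

We call each index $(i,j)$ a *site*.

**Lemma 13.** If the centres are far enough apart, the following hold for all $s\in[1/n,n]$.

(a) Every estimator based on $n$ samples has worst-case expected loss at least $\bar J(s)/2-e^{-n}$ on $\mathcal H$. This remains true if the training components are revealed.

(b) A single field has loss at most $2\bar J(s)+e^{-n}$ under every law in $\mathcal H$.

*Proof.* A predictor $b$ corresponds to the estimate $\hat x=Y_s-\sqrt s\,b(Y_s)$ of $X$. Its loss is the amount by which the error $\mathbb E|\hat x-X|^2/s$ exceeds the Bayes error.

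Suppose all atoms lie within distance $R_0$ of their centres, and the centres are at least $S$ apart. Consider a rule that is told the site of the test point and returns a point within $R_0$ of that centre. Run it instead with the site whose centre is nearest to $Y_s$. The output is unchanged unless $|B_s|\ge S/2-R_0$, and its distance from $X$ is always at most $2R_0+2|B_s|$. For large $S$, the error therefore increases by at most $e^{-n}$, uniformly in $\omega$ and $s\in[1/n,n]$. In particular, revealing the test site lowers the Bayes error by at most $e^{-n}$.

For (b), use at each site the Bayes rule for the translate of $(Q_{j,+}+Q_{j,-})/2$. By (4), its loss under either sign is at most $2J_j(s)$. Then replace the true site by the nearest one.

For (a), draw the signs independently and uniformly. Reveal the training components and the test site. A site of type $j$ is absent from the training sample with probability $(1-w_j/(2n))^n\ge1/2$. On that event its sign is still uniform given the training data, so (4) gives an average excess error of at least $J_j(s)$ at that site. Otherwise the excess is nonnegative. Summing over sites gives $\bar J(s)/2$, measured from the Bayes error with the site revealed. Measuring from the original Bayes error costs at most $e^{-n}$. ∎

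Appending zero coordinates to the mixing laws does not change the minimax risk. The added coordinates of the observations are independent noise, and their Bayes predictor is known. Each construction below therefore extends to all larger dimensions.

### D.2 Proof of Theorem 6(b)

**Step 1: Representation by two-mode exponents.** Let $F(s)=\sqrt{s\alpha(s)}$, and let $(s_j)$ be dense in $(\sigma^2,\infty)$. Write the right tangent of $F$ at $s_j$ as $\kappa_j+\kappa_j's$.

Since $F$ is positive and concave on a half-line, $\kappa_j'\ge0$. Since $F/\sqrt s$ is nonincreasing, $\kappa_j'\le F(s_j)/(2s_j)$. Hence $\kappa_j>0$ and $\kappa_j\ge\kappa_j's_j$. Put

$$\Delta_j=\sqrt8\,\kappa_j,\qquad\eta_j=4\kappa_j\kappa_j',\qquad H_j=H_{\Delta_j,\eta_j}.$$

When $\kappa_j's\le\kappa_j$, formula (5) gives $H_j(s)=(\kappa_j+\kappa_j's)^2/s\ge\alpha(s)$, with equality at $s_j$. Beyond that range $H_j$ is constant and $\alpha$ is nonincreasing, so $H_j\ge\alpha$ everywhere. For $s_j\le s$, we have $H_j(s)\le H_j(s_j)=\alpha(s_j)$. The function $\alpha$ is continuous, and so

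$$\alpha=\inf_jH_j.\tag{20}$$

**Step 2: Blocks at scale $n$.** Let $L=\log n$, where $n\ge n_0$ and $n_0$ is a large constant. Choose integers $k_n\to\infty$ so slowly that $1\le k_n\le L$ and $1\le\Delta_j\sqrt L\le L/2$ for all $j\le k_n$. For these $j$, set $w_j=1/k_n$ and

$$Q_{j,+}=\delta_0,\qquad Q_{j,-}=\tfrac12n^{-\eta_j}\,\delta_{\Delta_j\sqrt L}+\bigl(1-\tfrac12n^{-\eta_j}\bigr)\delta_L.$$

The posterior mean of $X$ is $0$ under the first law and lies in $[1,L]$ under the second. Thus $1\le\sqrt s\,|b_+-b_-|\le L$.

Note that $H_{\Delta\sqrt L,\eta L}=LH_{\Delta,\eta}$. For fixed $s$, equations (6) and (19) therefore give, uniformly in $j\le k_n$,

$$n^{-H_j(s)-o(1)}\le J_j(s)\le n^{o(1)}\bigl(n^{-H_j(s)}+e^{-L^2/(8s)}\bigr).$$

By (20), $\bar J(s)=n^{-\alpha(s)+o(1)}$.

Let $\mathcal H_n$ be the class from Lemma 13, with centres also at least $10L$ apart. Let $I_n$ be a bounded interval containing all of its atoms. Translate the classes so that these intervals are more than $4\sigma+1$ apart. The required class is $\mathcal Q=\bigcup_{n\ge n_0}\mathcal H_n$.

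**Step 3: Lower bound.** Lemma 13(a), applied to $\mathcal H_N\subset\mathcal Q$, gives $\rho_N(s)\ge N^{-\alpha(s)-o(1)}$. This holds even when the training components are revealed.

**Step 4: Upper bound without labels.** Suppose the true law lies in $\mathcal H_n$. Each observation falls within $2\sigma$ of $I_n$ with probability at least $0.95$. A majority vote therefore identifies $n$, except with probability $e^{-cN}$, uniformly in $n$.

If $n>N/\log^4N$, use the field from Lemma 13(b). Its loss is at most $N^{-\alpha(s)+o(1)}$, uniformly over these $n$.

If $n\le N/\log^4N$, recover all the signs. Each site has mass $w=1/(2nk_n)$. For a site with centre $z$, consider the interval $[z+3L/4,\,z+5L/4]$. If the sign is negative, this interval has probability at least $0.4w$. If the sign is positive, every atom is at least $3L/4$ from the interval, so its probability is at most $0.1w$. Both statements hold once $n_0$ is large.

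Compare the number of observations in the interval with $Nw/4$. By Chernoff's bound, this test fails with probability at most $e^{-cNw}\le e^{-c'\log^3N}$. There are at most $N$ sites, so all signs are recovered outside an event of superpolynomially small probability. Output the exact Bayes predictor of the recovered law.

Finally, clip the output to $[-N,N]$, and output zero if the vote has no majority. The loss is then at most $2N^2+2$ on the failure events, so their contribution is negligible. By (8), clipping otherwise costs a factor of $2$ and a superpolynomially small term. Thus $\rho_N(s)\le N^{-\alpha(s)+o(1)}$. ∎

### D.3 Proof of Theorem 8(b)

**Step 1: Two codebooks.** This step is the standard random-coding and soft-covering argument [10]. Fix $s_*>0$ and write $\mathsf C(s)=\frac12\log(1+1/s)$. Let $\nu_+$ and $\nu_-$ be independent empirical measures, each of $M=\lceil e^{m\mathsf C(s_*)}\rceil$ independent $\mathcal N(0,I_m)$ points. Their overlap

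$$O(s)=\int\min\{\nu_+*\phi_s,\ \nu_-*\phi_s\}$$

is nondecreasing in $s$, because convolution contracts total variation.

Put $\iota(x,y)=\log(\phi_s(y-x)/\phi_{1+s}(y))$. For $X\sim\mathcal N(0,I_m)$,

$$\iota(X,Y_s)=m\mathsf C(s)-\frac{|B_s|^2}{2s}+\frac{|Y_s|^2}{2(1+s)}.$$

By chi-squared tail bounds, a fixed deviation of $\iota(X,Y_s)/m$ from $\mathsf C(s)$ has exponentially small probability.

If $s<s_*$, choose $\mathsf C(s_*)<\tau<\mathsf C(s)$. Let $E$ be the set of $y$ such that $\iota(x,y)>m\tau$ for some atom $x$ of $\nu_+$. Then $\int_E\phi_{1+s}\le Me^{-m\tau}$. Bound the minimum in $O(s)$ by $\nu_-*\phi_s$ on $E$ and by $\nu_+*\phi_s$ off $E$. Since $\nu_-$ is independent of $E$,

$$\mathbb E\,O(s)\le Me^{-m\tau}+\Pr(\iota(X,Y_s)\le m\tau).$$

If $s>s_*$, choose $\mathsf C(s)<\tau<\mathsf C(s_*)$. Split $\phi_s(y-x)$ according to whether $\iota(x,y)\le m\tau$. The empirical average of the truncated part has variance at most $e^{m\tau}\phi_{1+s}(y)^2/M$ at $y$. Therefore

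$$\mathbb E\|\nu_\pm*\phi_s-\phi_{1+s}\|_1\le(e^{m\tau}/M)^{1/2}+2\Pr(\iota(X,Y_s)>m\tau).$$

Both bounds are exponentially small in $m$. Apply Markov's inequality and the Borel–Cantelli lemma at rational $s$, and then use monotonicity. This gives deterministic codebooks such that, as $m\to\infty$, $O(s)$ decays exponentially for every $s<s_*$ and tends to $1$ for every $s>s_*$.

**Step 2: A block with a threshold.** Take $Q_\pm=\delta_{\pm1}\otimes\nu_\pm$ in $\mathbb R^{1+m}$. The overlap of $f_+$ and $f_-$ lies between $c(s)O(s)$ and $O(s)$, where $c(s)>0$ is the overlap in the first coordinate. The first coordinates of $b_+$ and $b_-$ differ by $2/\sqrt s$. Also $\int|b_\pm|^4f_\pm\le\mathbb E|G_s|^4\le(m+2)^2$. By (19) and Cauchy–Schwarz,

$$\frac{c(s)}s\,O(s)\le J(s)\le2(m+2)\sqrt{O(s)}.\tag{21}$$

**Step 3: Combining thresholds.** For large $N$, let $m=\min\{d_N-1,\lfloor\log^2N\rfloor\}$. Then $m/\log N\to\infty$ and $m=N^{o(1)}$. Take a dense sequence $(s_j)$ in $(\sigma^2,\infty)$, and let block $j$ have threshold $s_j$ and overlap $O_j$.

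By Step 1, we can choose integers $k_N\to\infty$ with $2\le k_N\le\log N$ and

$$O_j\bigl((1-1/k_N)s_j\bigr)\le N^{-k_N}\qquad\text{for all }j\le k_N.$$

Give block $j\le k_N$ the weight $w_j=N^{-\alpha(s_j)}/k_N$. Put any remaining weight on the block $(\delta_0,\delta_0)$, whose label cost is zero. Let $\mathcal Q_N$ be the class from Lemma 13 with $n=N$.

Fix a continuity point $s$ of $\alpha$ and any $s'>s$. Blocks with $s_j<s'$ contribute at most $(m+1)N^{-\alpha(s')}$ to $\bar J(s)$. By (21) and the monotonicity of $O_j$, blocks with $s_j\ge s'$ contribute at most $2(m+2)N^{-k_N/2}$ for large $N$. Conversely, any fixed block with $s_j<s$ contributes at least $N^{-\alpha(s_j)-o(1)}$.

Letting $s'\downarrow s$ and $s_j\uparrow s$ gives $\bar J(s)=N^{-\alpha(s)+o(1)}$. The two parts of Lemma 13 then give $\rho_N(s)=N^{-\alpha(s)+o(1)}$. ∎
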